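# Sharp generic dimension bounds for equilibria of Generalized Nash Equilibrium Problems with Lipschitz, player-convex losses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider games with $p\ge2$ players whose losses and constraints are locally Lipschitz and convex in each player's own variable. Let $n_1\ge\dots\ge n_p$ be the dimensions of the strategies and $n$ their sum. We prove that, for almost every linear perturbation of the losses, the equilibria admitting Lagrange multipliers form a set of Hausdorff dimension at most
$$\min\Big\{n-\frac{n_1+n_2}{2},\ 2(n-n_1)\Big\}.$$
For all $n_1,\dots,n_p$, this value is attained by unconstrained games on a set of perturbations of positive measure. These games can be chosen either with continuously differentiable losses or with metrically regular equilibria. For unconstrained player-convex games with scalar strategies and $C^{1,\alpha}$ losses, $0<\alpha<1$, the best bound is $(1-\alpha)(p-1)$.

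**KEYWORDS** Generalized Nash equilibrium problem; nonsmooth analysis; genericity; Hausdorff dimension; $\varepsilon$-subdifferential; metric regularity

**AMS SUBJECT CLASSIFICATIONS** 91A10; 49J52; 28A78

## 1. Introduction

The subject of this paper is the size of the solution set of a generalized Nash equilibrium problem (GNEP) with nonsmooth losses. Maréchal and Correa [1] extended error bounds known for smooth GNEPs [2,3] to losses that are only locally Lipschitz and convex in the player's own variable. Such bounds estimate the distance to a solution set whose points need not be isolated. We ask how large this set can be under their assumptions, once accidental degeneracies have been removed by a generic linear perturbation.

Much is known for more regular data. Equilibria are generically finite in finite games [4] and in smooth games [5], and the Sard argument behind such results extends to Lipschitz equations [6]. For generic smooth GNEPs, Dorsch, Jongen and Shikhman [7] showed that the Fritz John points, with their multipliers, form a Lipschitz manifold. Its dimension is $p-1$ times the number of active shared constraints. Other genericity theorems concern normalized equilibria [8], polynomial games [9] and set-valued mappings with stratifiable graphs [10].

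None of these results covers the class of [1], and we know of no generic dimension estimate for it. If the loss of the largest player is strongly convex in that player's variable and there are no constraints, the best reply is locally $\frac12$-Hölder (see e.g. [11]). This gives the bound $\min\{n-n_1/2,\,2(n-n_1)\}$.

We show that the exact generic bound, with or without strong convexity, is
$$D:=\min\Big\{n-\frac{n_1+n_2}{2},\ 2(n-n_1)\Big\}.\tag{1}$$
It equals $p-1$ for scalar strategies and $3/2$ for $(n_1,n_2)=(2,1)$. It exceeds the bound $n-n_1$, valid for semiconvex data, exactly when there is a unique largest player. In that case the equilibrium set can be a fractal, satisfy the coderivative criterion of [1] at each of its points, and keep both properties under all small smooth perturbations.

Section 2 states the problem and reduces it to a counting estimate. Section 3 proves the inequality on $\varepsilon$-subdifferentials from which Section 4 derives the upper bounds. Section 5 constructs games attaining them, and Section 6 treats scalar strategies with Hölder gradients. One technical lemma is proved in Appendix 1.

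### 1.1. Some notations

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{vol}$ for Lebesgue measure, $\mathcal H^s$ for Hausdorff measure and $|A|$ for the cardinality of a finite set. Unless otherwise specified, dimension means Hausdorff dimension. See [12] for the various dimensions and for the mass distribution principle.

The number $\delta$ ranges over $1,\frac12,\frac14,\dots$ A *grid cube* is a closed cube of side $\delta$ with vertices in $\delta\mathbb Z^n$, and $N_\delta(E)$ is the number of grid cubes meeting $E$. We put $Q=[-\ell,\ell]^n$ and $Q'=[-\ell-1,\ell+1]^n$, where $\ell$ is an arbitrary positive integer. The letter $C$ denotes constants that may depend on the game and on $Q$, but not on the scale under consideration.

## 2. The Generalized Nash Equilibrium Problem and its perturbations

There are $p\ge2$ players. Player $\nu$ controls $x^\nu\in\mathbb R^{n_\nu}$, where $n_1\ge\dots\ge n_p\ge1$, and we write $x=(x^\nu,x^{-\nu})\in\mathbb R^n$. Given $v\in\mathbb R^n$, player $\nu$ solves
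$$\min_{x^\nu}\ \theta^\nu(x^\nu,x^{-\nu})-\langle v^\nu,x^\nu\rangle\quad\text{subject to}\quad g^\nu(x^\nu,x^{-\nu})\le0 .$$
Two assumptions hold throughout:

1. Each $\theta^\nu:\mathbb R^n\to\mathbb R$ is locally Lipschitz, and convex in $x^\nu$.
2. Each component of $g^\nu:\mathbb R^n\to\mathbb R^{m_\nu}$ has the same two properties.

Let $S(v)$ be the set of points $x$ for which there are multipliers $\lambda^\nu$ with
$$v^\nu\in\partial_{x^\nu}\big(\theta^\nu+\langle\lambda^\nu,g^\nu\rangle\big)(x),\qquad 0\le\lambda^\nu\perp-g^\nu(x)\ge0,\qquad \nu=1,\dots,p.$$
These points are equilibria. Under the qualification assumption of [1, Section 2], they are all the equilibria. Without constraints we have $S=F^{-1}$, where
$$F(x):=\partial_{x^1}\theta^1(x)\times\dots\times\partial_{x^p}\theta^p(x).$$
The usual exact penalty argument removes the constraints.

**Lemma 2.1:** *Let $S^k$ be the solution map of the unconstrained game with losses $\theta^\nu+k\sum_j\max\{g_j^\nu,0\}$. Then $S(v)\subset\bigcup_{k\in\mathbb N}S^k(v)$ for all $v$.*

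**Proof:** Let $x\in S(v)$, and let $k$ exceed all components of its multipliers. The penalized loss of player $\nu$ majorizes $\theta^\nu+\langle\lambda^\nu,g^\nu\rangle$ and agrees with it at $x$. Hence $v^\nu$ is also a partial subgradient of the penalized loss at $x$. □

When studying $F$ on $Q'$, we may suppose that the losses are globally Lipschitz. Indeed, let $L_0$ be a Lipschitz constant of $\theta^\nu$ on $[-\ell-2,\ell+2]^n$, and let $\Pi$ be the coordinatewise projection onto $[-\ell-2,\ell+2]$. The function
$$x\mapsto\min\big\{\theta^\nu(w,\Pi x^{-\nu})+L_0\|x^\nu-w\|\ :\ w\in[-\ell-2,\ell+2]^{n_\nu}\big\}\tag{2}$$
is Lipschitz, convex in $x^\nu$, and equal to $\theta^\nu$ near $Q'$.

The mapping $F$ is locally bounded with closed graph, so it maps compact sets to compact sets. In an unconstrained game, $v\mapsto N_\delta(S(v)\cap Q)$ is therefore measurable, and
$$I(\delta):=\int_{\mathbb R^n}N_\delta(S(v)\cap Q)\,dv=\sum_{R\text{ grid cube}}\operatorname{vol}F(R\cap Q).\tag{3}$$

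**Lemma 2.2:** *Suppose that there are no constraints and that $I(\delta)\le C\delta^{-s}$ for every $Q$. Then, for almost every $v$, each bounded subset of $S(v)$ has finite $\mathcal H^s$ measure and upper box dimension at most $s$.*

**Proof:** The functions $u_k(v)=2^{-ks}N_{2^{-k}}(S(v)\cap Q)$ have bounded integrals. By Fatou's lemma, $\liminf_k u_k$ is finite almost everywhere, which gives the first assertion. The sum $\sum_k k^{-2}u_k$ is also finite almost everywhere, which gives the second. Only countably many cubes $Q$ are involved. □

## 3. The volume of the $\varepsilon$-subdifferential

Let $f:\mathbb R^k\to\mathbb R$ be convex and $L$-Lipschitz, with conjugate $f^*$. Put
$$G(x,v):=f(x)+f^*(v)-\langle x,v\rangle\ge0,\qquad \partial_\varepsilon f(x):=\{v: G(x,v)\le\varepsilon\}.$$
The set $\partial_\varepsilon f(x)$ is compact and convex. It lies in $\operatorname{dom}f^*$, and hence in the closed ball of radius $L$. For $v,v'\in\operatorname{dom}f^*$ we have
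$$\langle x'-x,v'-v\rangle=G(x,v')+G(x',v)-G(x,v)-G(x',v').\tag{4}$$

We first recall a known form of the Brøndsted–Rockafellar estimate.

**Lemma 3.1:** [13] *If $v\in\partial_\varepsilon f(x)$, then $\|x-\operatorname{prox}_f(x+v)\|^2\le\varepsilon$.*

**Proof:** Apply (4) with $x'=\operatorname{prox}_f(x+v)$ and $v'=x+v-x'$. Then $G(x',v')=0$, and the left side equals $-\|x-x'\|^2$. □

The next theorem is our main tool. Its proof compares the volume of a convex set with that of its polar. Arya, Arya, da Fonseca and Mount [14] used this idea to count caps of a given volume in a convex body, which is a weak-type relative of (5).

**Theorem 3.2:** *Let $\kappa_k$ be the volume of the unit ball of $\mathbb R^k$. For every $\varepsilon>0$,*
$$\int_{\mathbb R^k}\big(\operatorname{vol}\partial_\varepsilon f(x)\big)^2dx\le\kappa_k^2\,(8k^2\varepsilon)^k\operatorname{vol}(\operatorname{dom}f^*).\tag{5}$$

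**Proof:** For $v\in\operatorname{dom}f^*$, let $T(v):=\{x:G(x,v)\le\varepsilon\}$. The function $G(\cdot,v)$ is continuous with infimum $0$, so $\operatorname{vol}T(v)\in(0,+\infty]$. We use the convention $1/\infty=0$.

Fix $x$ with $\operatorname{vol}\partial_\varepsilon f(x)>0$. By John's theorem, there are a point $c$ and a centred ellipsoid $E$ such that
$$c+E\subset\partial_\varepsilon f(x)\subset c+kE .$$
Let $v\in c+\frac12E$, $x'\in T(v)$ and $e\in E$. Then $v'=v+\frac12e$ belongs to $\partial_\varepsilon f(x)$, and (4) gives $\langle x'-x,e\rangle\le4\varepsilon$. Thus $T(v)\subset x+4\varepsilon E^\circ$, where $E^\circ$ is the polar ellipsoid, and
$$\operatorname{vol}T(v)\le(4\varepsilon)^k\kappa_k^2/\operatorname{vol}E .$$
Integrating over $v\in c+\frac12E$, we obtain
$$\int_{\partial_\varepsilon f(x)}\frac{dv}{\operatorname{vol}T(v)}\ge\frac{(\operatorname{vol}E)^2}{(8\varepsilon)^k\kappa_k^2}\ge\frac{(\operatorname{vol}\partial_\varepsilon f(x))^2}{(8k^2\varepsilon)^k\kappa_k^2}.$$
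Now $v\in\partial_\varepsilon f(x)$ if and only if $x\in T(v)$. By Tonelli's theorem, the integral of the left side over $x\in\mathbb R^k$ is at most $\operatorname{vol}(\operatorname{dom}f^*)$. □

## 4. Upper bounds for the dimension of the equilibrium set

For an unconstrained game, let
$$S_\varepsilon(v):=\{x: v^\nu\in\partial_\varepsilon[\theta^\nu(\cdot,x^{-\nu})](x^\nu)\text{ for all }\nu\}.$$
This is the set of profiles at which no player can gain more than $\varepsilon$ by deviating.

**Proposition 4.1:** *If there are no constraints and the losses are globally Lipschitz, then*
$$\int_{\mathbb R^n}\operatorname{vol}(S_\varepsilon(v)\cap Q')\,dv\le C\varepsilon^{(n_1+n_2)/2}.$$

**Proof:** Let $V_\nu(x)$ be the $n_\nu$-dimensional volume of $\partial_\varepsilon[\theta^\nu(\cdot,x^{-\nu})](x^\nu)$. By Tonelli's theorem, the integral equals $\int_{Q'}V_1\cdots V_p\,dx$. Each $V_\nu$ is bounded independently of $\varepsilon$. Theorem 3.2, applied for each fixed $x^{-\nu}$, gives $\int_{Q'}V_\nu^2\,dx\le C\varepsilon^{n_\nu}$. We bound $V_3,\dots,V_p$ by constants and apply the Cauchy–Schwarz inequality to $V_1V_2$. □

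We can now prove the main upper bound.

**Theorem 4.2:** *Let $D$ be given by (1). For almost every $v\in\mathbb R^n$, the set $S(v)$ has $\sigma$-finite $\mathcal H^D$ measure, and its Hausdorff and packing dimensions are at most $D$. If there are no constraints, then $I(\delta)\le C\delta^{-D}$, and $S(v)$ has locally finite $\mathcal H^D$ measure for almost every $v$.*

**Proof:** By Lemmas 2.1 and 2.2, it suffices to estimate $I(\delta)$ for an unconstrained game. By (2), we may suppose that the losses are $L$-Lipschitz. Then $\|v^\nu\|\le L$ whenever $S(v)\ne\emptyset$.

*First bound.* Let $x\in S(v)$ and $\|\xi-x\|\le t$. For all $w\in\mathbb R^{n_\nu}$,
$$\theta^\nu(w,\xi^{-\nu})\ge\theta^\nu(x)+\langle v^\nu,w-x^\nu\rangle-Lt\ge\theta^\nu(\xi)+\langle v^\nu,w-\xi^\nu\rangle-3Lt .$$
Hence every grid cube meeting $S(v)\cap Q$ lies in $S_\varepsilon(v)\cap Q'$, with $\varepsilon=3L\sqrt n\,\delta$. Proposition 4.1 gives
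$$\delta^nI(\delta)\le C\delta^{(n_1+n_2)/2}.$$

*Second bound.* Put $d=n-n_1$. Choose a $\delta^2$-net $Y$ of $[-\ell,\ell]^d$ with $|Y|\le C\delta^{-2d}$. For $y\in Y$, let $P_y$ be the proximal mapping of $\theta^1(\cdot,y)$.

Let $x\in S(v)\cap Q$, and take $y\in Y$ with $\|x^{-1}-y\|\le\delta^2$. Then $v^1\in\partial_{2L\delta^2}[\theta^1(\cdot,y)](x^1)$, and Lemma 3.1 yields $\|x^1-P_y(x^1+v^1)\|\le\sqrt{2L}\,\delta$. Since $P_y$ is nonexpansive, every point $\xi$ of a grid cube containing $x$ satisfies
$$\|\xi^{-1}-y\|\le C\delta,\qquad\|\xi^1-P_y(\xi^1+v^1)\|\le C\delta.\tag{6}$$

For fixed $y$, consider the pairs $(\xi,v)$ satisfying (6), with $\xi\in Q'$ and $\|v^\nu\|\le L$ for all $\nu$. Replace the variable $v^1$ by $u=\xi^1+v^1$, which preserves volume. Then $(u,v^{-1})$ ranges over a bounded set, and for each of its values $\xi$ lies in a ball of radius $C\delta$. These pairs therefore form a set of volume at most $C\delta^n$. Summing over $Y$, we get $\delta^nI(\delta)\le C\delta^{n-2d}$. □

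For comparison, we record what Minty's parametrization of a monotone graph gives for more regular data. A function is *locally semiconvex* if, near each point, it becomes convex after a multiple of $\|x\|^2$ is added. Convex functions and finite maxima of $C^2$ functions are examples.

**Proposition 4.3:** *If $\theta^1$ and the components of $g^1$ are locally semiconvex on $\mathbb R^n$, then Theorem 4.2 holds with $n-n_1$ in place of $D$.*

**Proof:** Penalization preserves the hypothesis, so we may suppose that there are no constraints. Choose $c$ such that $f=\theta^1+\frac c2\|\cdot\|^2$ is convex near $Q$. Every partial subgradient of $f$ is the first block of a full subgradient. By monotonicity, a pair $(x,\xi)$ with $x\in Q$ and $\xi\in\partial f(x)$ is a Lipschitz function of $x+\xi$, which ranges over a bounded subset of $\mathbb R^n$.

Thus $\{(x,v^1):x\in Q,\ v^1\in\partial_{x^1}\theta^1(x)\}$ is covered by $C\delta^{-n}$ sets of diameter at most $C\delta$. Each of them contributes at most $C$ to $N_\delta(S(v)\cap Q)$. Since $F(Q)$ is bounded, it does so only for a set of $v$ of volume at most $C\delta^{n_1}$. Hence $I(\delta)\le C\delta^{n_1-n}$. □

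## 5. A family of games attaining the bound

Put $d=n-n_1$, $r=n_1-n_2$ and $q=\min\{r,2d\}$, so that $D=d+q/2$. In our games, the $d$ variables of the rivals of player 1 range over a set of dimension $d$ at equilibrium. Each of them drives up to two further variables of player 1, and each driven variable adds $1/2$ to the dimension.

The building blocks are lacunary series, as in Besicovitch and Ursell [15], and a $C^1$ function with prescribed values on a Cantor set, in the spirit of Whitney [16].

**Lemma 5.1:** *There exist a compact null set $K\subset\mathbb R$ carrying a nonatomic probability measure $\pi$, a function $\gamma\in C^1(\mathbb R)$, and functions $h_a\in C^1(\mathbb R^2)$, $B_a\in C(\mathbb R^2)$, $a=1,2$, with the following properties.*

1. *The function $h_a(\cdot,y)$ is strongly convex with modulus $\frac23$, the function $B_a(\cdot,y)$ is $\frac32$-Lipschitz, and*
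$$\partial_zh_a(z,y)=w\iff z=B_a(w,y).$$
2. *For each $t\in K-K$, there is a probability measure $\mu_t$ on $\gamma^{-1}(t)$ such that*
$$\mu_t\big\{y:|y-y_0|\le\rho,\ |B_a(w_a,y)-z_a|\le\rho\text{ for }a\in A\big\}\le C_\eta\,\rho^{1+|A|/2-\eta}\tag{7}$$
*for all $\eta>0$, $\rho\in(0,1]$, $A\subset\{1,2\}$ and all real $y_0,w_a,z_a$. The constant depends only on $\eta$.*

**Proof:** See Appendix 1. □

Write $y=(y_1,\dots,y_d)=x^{-1}$, and $z_m=x^1_{n_2+m}$ for $1\le m\le r$. Fix an injection $m\mapsto(i(m),a(m))$ from $\{1,\dots,q\}$ into $\{1,\dots,d\}\times\{1,2\}$. For $j\le n_2$, the players having a $j$th coordinate are $1,\dots,p_j$, with $p_j\ge2$. Put $s_j=\sum_{\nu\le p_j}x_j^\nu$.

Let $\phi:\mathbb R\to\mathbb R$ be strongly convex with modulus $1$, and let $\gamma_0$ be either $0$ or $\gamma$. Put $e_j^\nu=\gamma_0(x_j^{\nu+1})$ for $\nu<p_j$, and $e_j^{p_j}=0$. Define
$$\theta^1(x)=\sum_{j\le n_2}\phi(s_j-e_j^1)+\sum_{m\le q}h_{a(m)}(z_m,y_{i(m)})+\sum_{q<m\le r}\frac{z_m^2}{2},$$
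$$\theta^\nu(x)=\sum_{j\le n_\nu}\phi(s_j-e_j^\nu)\qquad(\nu\ge2).$$
These losses are locally Lipschitz, and strongly convex in the player's own variable with modulus $\frac23$. With $w_m=v^1_{n_2+m}$, we have $x\in S(v)$ if and only if
$$v_j^\nu\in\partial\phi(s_j-e_j^\nu)\qquad(j\le n_2,\ \nu\le p_j),\tag{8}$$
$$z_m=B_{a(m)}(w_m,y_{i(m)})\quad(m\le q),\qquad z_m=w_m\quad(m>q).\tag{9}$$

**Lemma 5.2:** *Let $t_1,\dots,t_d\in K-K$, and let $w:\mathbb R^n\to\mathbb R^r$ be $\frac12$-Lipschitz. Suppose that, for each $y\in\prod_i\gamma^{-1}(t_i)$, a set $E\subset\mathbb R^n$ contains a point $x(y)$ with $x(y)^{-1}=y$ that satisfies (9) for $w=w(x(y))$. Then $\dim E\ge D$.*

**Proof:** Let $\mu=\mu_{t_1}\otimes\dots\otimes\mu_{t_d}$. Consider a set $U$ of diameter at most $\rho\le\frac12$ containing some point $\bar x=x(\bar y)$. If $x(y)\in U$, then $|y_i-\bar y_i|\le\rho$ for all $i$, and
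$$|B_{a(m)}(w_m(\bar x),y_{i(m)})-\bar z_m|\le\tfrac34\rho+\rho\le2\rho\qquad(m\le q).$$
By (7), these $y$ lie in a product set of $\mu$-measure at most $C_\eta\rho^{d+q/2-d\eta}$. Every cover of $E$ by sets of diameters at most $\rho_k\le\frac12$ therefore satisfies $\sum_k\rho_k^{D-d\eta}\ge1/C_\eta$. We conclude by letting $\eta\to0$. □

**Theorem 5.3:** *For all $p\ge2$ and $n_1\ge\dots\ge n_p\ge1$, there are unconstrained games of each of the following two kinds. In both, the losses are locally Lipschitz and strongly convex in the player's own variable.*

1. *Let $f^1,\dots,f^p$ be any $C^1$ functions such that $H=(\nabla_{x^\nu}f^\nu)_\nu$ is $\frac12$-Lipschitz with values in $(-1,1)^n$. Then the equilibrium set of the game $(\theta^\nu+f^\nu)_\nu$ has dimension at least $D$, and $F+H$ is metrically regular near $(x,0)$ for every equilibrium $x$. In particular, $\dim S(v)=D$ for almost every $v\in(-1,1)^n$.*
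2. *The losses are $C^1$ on $\mathbb R^n$, and $\dim S(v)=D$ on a set of $v$ of positive measure.*

**Proof:** (1) Take $\phi(s)=|s|+s^2/2$ and $\gamma_0=0$. For $v\in(-1,1)^n$, condition (8) means that all $s_j$ vanish. So $S(v)$ contains exactly one point over each $y\in\mathbb R^d$, and by (9) this point is a $\frac32$-Lipschitz function of $v$. Consequently, $F$ is metrically regular, with modulus at most $\frac32$, near each point $(x,v)$ of its graph with $v\in(-1,1)^n$.

The perturbed losses are convex in the player's own variable, because $\frac12<\frac23$. Their equilibria are thus the solutions of $-H(x)\in F(x)$. For a mapping with closed graph, metric regularity with modulus $\kappa$ survives the addition of a function with Lipschitz constant less than $1/\kappa$ [17, Theorem 3F.1]. This proves the regularity of $F+H$.

Now fix $y$, and determine $x_1^1,\dots,x^1_{n_2}$ by $s_j=0$. Put $w_m(x)=-H^1_{n_2+m}(x)$. Then (9) is a fixed point equation in $z$ for a $\frac34$-contraction, and its solution gives an equilibrium $x(y)$. Lemma 5.2 applies with all $t_i=0$. The last assertion follows by taking $H\equiv-v$ and using Theorem 4.2.

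(2) Take $\gamma_0=\gamma$ and $\phi'(s)=s+\pi((-\infty,s])$. The losses are $C^1$. The function $\phi'$ is an increasing homeomorphism with Stieltjes measure $ds+\pi$, so $\operatorname{vol}\phi'(K)=1$.

Consider any $v$ such that $v_j^\nu=\phi'(c_j^\nu)$ with $c_j^\nu\in K$, for all $j\le n_2$ and $\nu\le p_j$. These $v$ form a set of positive measure. Impose
$$\gamma(x_j^{\nu+1})=c_j^{p_j}-c_j^\nu\qquad(j\le n_2,\ 1\le\nu<p_j).$$
This is exactly one condition $\gamma(y_i)=t_i\in K-K$ for each $i$. For every such $y$, determine $x_j^1$ by $s_j=c_j^{p_j}$, and $z$ by (9). Then $s_j-e_j^\nu=c_j^\nu$, so (8) holds. Lemma 5.2, with $w$ constant, gives $\dim S(v)\ge D$. Theorem 4.2 gives equality for almost all of these $v$. □

Without constraints, the mapping $\Phi$ of [1] is the product of the partial subdifferentials. The games in item 1 therefore satisfy the criterion of [1, Theorem 4.3], and the resulting error bound, at every equilibrium.

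If $q$ is replaced by $0$ in item 1, the losses are jointly convex and $S(v)$ is an affine subspace of dimension $n-n_1$ for all $v\in(-1,1)^n$. So Proposition 4.3 is also sharp.

## 6. Scalar strategies and Hölder continuous gradients

In this section there are no constraints and $n_1=\dots=n_p=1$. For $C^{1,1}$ losses, (3) gives $I(\delta)\le C$, so $S(v)$ is locally finite for almost every $v$. For $C^1$ losses, the sharp bound is $p-1$ by the previous sections. For $C^{1,\alpha}$ losses, Hölder continuity of $F$ alone gives the exponent $(1-\alpha)p$ in (3). The next theorem gives the exact exponent.

**Theorem 6.1:** *Let $0<\alpha<1$ and $D_\alpha=(1-\alpha)(p-1)$.*

1. *If the losses are locally $C^{1,\alpha}$ on $\mathbb R^p$, then $S(v)$ has locally finite $\mathcal H^{D_\alpha}$ measure for almost every $v$.*
2. *For every $D'<D_\alpha$, there are such losses, strongly convex in the player's own variable, with $\dim S(v)>D'$ on a set of $v$ of positive measure.*

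**Proof:** (1) Put $\beta=1+\alpha$. Fix a player, write the loss as $\theta(t,y)$ with $t$ the own variable, and let $u=\partial_t\theta$. The modification (2) replaces $\theta$ by $\theta(\Pi t,\Pi y)+L_0|t-\Pi t|$. Below, the arguments of $u$ lie in $Q'$, and $L^2$ norms are taken over $t\in[-\ell-1,\ell+1]$.

Let $y_1,\dots,y_m$, with $m\le2^{p-1}$, have mutual distances at most $C\delta$, and let $y=\sum_i\tau_iy_i$ be a convex combination. Put
$$f=\sum_i\theta(\cdot,y_i),\qquad f_\tau=\sum_i\tau_i\theta(\cdot,y_i).$$
By Taylor's formula, $|f_\tau-\theta(\cdot,y)|\le C\delta^\beta$ on all of $\mathbb R$. If $|t-t'|\le\delta$, Taylor's formula also shows that $u(t',y)$ is a $C\delta^\beta$-subgradient of $\theta(\cdot,y)$ at $t$. Hence both $u(t',y)$ and $f_\tau'(t)$ belong to $\partial_\varepsilon f_\tau(t)$, with $\varepsilon=C\delta^\beta$. Since $f-f_\tau$ is convex, a translate of this interval lies in $\partial_\varepsilon f(t)$. Therefore
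$$\Big|u(t',y)-\sum_i\tau_iu(t,y_i)\Big|\le\operatorname{vol}\partial_\varepsilon f(t).\tag{10}$$
The right side does not depend on $t'$ or $\tau$. By Theorem 3.2, its $L^2$ norm is at most $C\delta^{\beta/2}$.

Let $e(\delta)$ be the supremum of $\|u(\cdot,y)-u(\cdot,y')\|_{L^2}$ over pairs $y,y'$ that differ in one coordinate only, where they are consecutive multiples of $\delta$. For $\delta\le\frac12$, such a pair consists of an endpoint and the midpoint of a pair at scale $2\delta$. So (10) gives
$$e(\delta)\le\tfrac12e(2\delta)+C\delta^{\beta/2}.$$
As $\beta/2<1$, it follows that $e(\delta)\le C\delta^{\beta/2}$.

For a grid cube $R=J\times J'$, apply (10) with the vertices of $J'$. For each $t\in J$,
$$\operatorname{osc}_Ru\le2\operatorname{vol}\partial_\varepsilon f(t)+\sum_{[y,y']\text{ edge of }J'}|u(t,y)-u(t,y')| .$$
We square, integrate over $t\in J$, and sum over $J$ and over the at most $C\delta^{1-p}$ cubes $J'$. This gives
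$$\sum_{R\subset Q'}(\operatorname{osc}_Ru)^2\le C\delta^{\beta-p}.$$

The volume of $F(R)$ is at most the product of the oscillations of the $p$ components of $F$. We use the last estimate and the Cauchy–Schwarz inequality for two components, and the bound $C\delta^\alpha$ for the others. By (3),
$$I(\delta)\le C\delta^{\beta-p+\alpha(p-2)}=C\delta^{-D_\alpha},$$
and Lemma 2.2 applies.

(2) Let $b$ be a large integer, $M=\lceil b^\alpha\rceil$ and $N=\lfloor b/(2M+2)\rfloor$. Then $\log N/\log b\to1-\alpha$ as $b\to\infty$. We build two Cantor sets in $[0,1]$. In both, the intervals of level $k$ have length $b^{-k}$ and mutual distances at least $b^{-k}$.

In the first set, $K_0$, every interval has $M$ children. Its uniform measure $\pi_0$ satisfies $\pi_0(J)\le C(\operatorname{vol}J)^\alpha$ for all intervals $J$. Choose smooth functions $\eta_k$, supported within distance $b^{-k}/2$ of the intervals of level $k$, with $\eta_k'=1$ on these intervals and $|\eta_k^{(i)}|\le Cb^{(i-1)k}$ for $i=0,1,2$. Define $\zeta_k$ by $\zeta_k''=M|\eta_k''|$ and $\zeta_k(0)=\zeta_k'(0)=0$.

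In the second set, every interval has $N$ children with each label $l\in\{0,\dots,M\}$. Choose smooth $\chi_k:\mathbb R\to[0,M]$, equal to the label on each interval of level $k$, with $|\chi_k^{(i)}|\le Cb^{ik}$ for $i=1,2$. Put
$$\Theta(s,y)=\frac{s^2}2+\sum_{k\ge1}(M+1)^{-k}\big(\eta_k(s)\chi_k(y)+\zeta_k(s)\big).$$
Every term of the series is convex in $s$.

We check that $\Theta$ is locally $C^{1,\alpha}$. The gradient of $\eta_k\chi_k$ is bounded by $C$ and is $Cb^k$-Lipschitz. Its $\alpha$-Hölder seminorm is thus at most $Cb^{\alpha k}\le CM^k$. The increment of $\zeta_k'$ over an interval of length $\rho\le b^{-k}$ is at most $Cb^k\rho\le CM^k\rho^\alpha$. For $\rho>b^{-k}$, it is at most $C$ times the number of intervals of level $k$ of $K_0$ within distance $b^{-k}$. By the estimate on $\pi_0$, this is again at most $CM^k\rho^\alpha$. Since $\sum_k(M/(M+1))^k<\infty$, the claim follows.

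Let $s=x^1+\dots+x^p$ and $\phi'(s)=s+\pi_0((-\infty,s])$. Take $\theta^p=\phi(s)$, and $\theta^\nu=\Theta(s,x^{\nu+1})$ for $\nu<p$. For $c\in K_0$,
$$\partial_s\Theta(c,y)=a(c)+\chi(y),\qquad\chi:=\sum_k(M+1)^{-k}\chi_k,$$
where $a$ is continuous. As before, $\operatorname{vol}\phi'(K_0)=1$. So the vectors $v$ with $v^p=\phi'(c)$ for some $c\in K_0$, and $t_\nu:=v^\nu-a(c)\in[0,1]$ for $\nu<p$, form a set of volume $1$.

For such $v$, the set $S(v)$ contains every $x$ with $s=c$ and $\chi(x^{\nu+1})=t_\nu$ for $\nu<p$. Prescribing the labels to be the digits of $t_\nu$ in base $M+1$ leaves $N$ children at each step. The mass distribution principle, applied to the product of the resulting Cantor sets, gives
$$\dim S(v)\ge(p-1)\frac{\log N}{\log b}.$$
This exceeds $D'$ when $b$ is large. □

## 7. Conclusion

Under the standing assumptions of [1], the largest dimension that the equilibrium set can have on a non-negligible set of linear perturbations is exactly (1). Neither strong convexity combined with continuous differentiability, nor strong convexity combined with metric regularity, lowers this value. Joint semiconvexity of the data of a largest player lowers it to $n-n_1$. For unconstrained games with scalar strategies, generic local finiteness holds for $C^{1,1}$ losses and fails in every class $C^{1,\alpha}$ with $\alpha<1$.

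We have not determined the exponent for $C^{1,\alpha}$ losses with vector strategies. Our bounds also say nothing about equilibria without Lagrange multipliers, which can occur when the qualification assumption of [1] fails.

## References

[1] Maréchal M, Correa R. Error bounds, metric subregularity and stability in Generalized Nash Equilibrium Problems with nonsmooth payoff functions. Optimization. 2016;65:1829–1854.

[2] Dreves A, Facchinei F, Fischer A, et al. A new error bound result for Generalized Nash Equilibrium Problems and its algorithmic application. Comput. Optim. Appl. 2014;59:63–84.

[3] Izmailov AF, Solodov MV. On error bounds and Newton-type methods for generalized Nash equilibrium problems. Comput. Optim. Appl. 2014;59:201–218.

[4] Harsanyi JC. Oddness of the number of equilibrium points: a new proof. Int. J. Game Theory. 1973;2:235–250.

[5] Dubey P. Inefficiency of Nash equilibria. Math. Oper. Res. 1986;11:1–8.

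[6] Shannon C. Regular nonsmooth equations. J. Math. Econ. 1994;23:147–165.

[7] Dorsch D, Jongen HT, Shikhman V. On structure and computation of generalized Nash equilibria. SIAM J. Optim. 2013;23:452–474.

[8] Shikhman V. On local uniqueness of normalized Nash equilibria. 2022. arXiv:2205.13878.

[9] Nie J, Ranestad K, Tang X. Algebraic degrees of generalized Nash equilibrium problems. 2022. arXiv:2208.00357.

[10] Ioffe AD. Critical values of set-valued maps with stratifiable graphs. Extensions of Sard and Smale–Sard theorems. Proc. Am. Math. Soc. 2008;136:3111–3119.

[11] Bonnans JF, Shapiro A. Perturbation analysis of optimization problems. New York (NY): Springer; 2000.

[12] Falconer K. Fractal geometry. 3rd ed. Chichester: Wiley; 2014.

[13] Carlier G. Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. SIAM J. Optim. 2023;33:1463–1472.

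[14] Arya R, Arya S, da Fonseca GD, et al. Optimal bound on the combinatorial complexity of approximating polytopes. ACM Trans. Algorithms. 2022;18(4).

[15] Besicovitch AS, Ursell HD. Sets of fractional dimensions (V): on dimensional numbers of some continuous curves. J. London Math. Soc. 1937;12:18–25.

[16] Whitney H. A function not constant on a connected set of critical points. Duke Math. J. 1935;1:514–517.

[17] Dontchev AL, Rockafellar RT. Implicit functions and solution mappings. 2nd ed. New York (NY): Springer; 2014.

## Appendix 1.

**Proof of Lemma 5.1:** For $k\ge1$, put
$$P_k=2^{k(k+1)/2},\qquad\omega_k=3^kP_k,\qquad\delta_k=\omega_k^{-2},\qquad\varepsilon_k=2^{-k-1},\qquad\tau_k=\frac{\varepsilon_k}{\omega_k},\qquad\sigma_k=2^{-k}\tau_k,$$
and let $\delta_0=1$. Then $\sum_k\varepsilon_k=\frac12$, $\delta_{k-1}=9\cdot4^k\delta_k$ and $\sum_{j>k}\tau_j\le\sigma_k$.

*Step 1: the function $\gamma$.* Start from $[0,1]$. In each interval of level $k-1$, choose $3\cdot4^k$ closed intervals of length $\delta_k$ with mutual distances at least $\delta_k$. Label them by the triples
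$$(i^1_k,i^2_k,l_k)\in\{0,\dots,2^k-1\}^2\times\{-1,0,1\}.$$
Points of the resulting Cantor set correspond to sequences of labels.

Choose smooth functions $\xi_k^1,\xi_k^2,\chi_k:\mathbb R\to[-1,1]$, with derivatives bounded by $C/\delta_k$, that take the values $2^{-k}i_k^1$, $2^{-k}i_k^2$ and $l_k$ on each interval of level $k$. Put
$$\gamma=\sum_k\varepsilon_k\delta_k\chi_k,\qquad K=\Big\{\sum_ke_k\varepsilon_k\delta_k:\ e_k\in\{0,1\}\Big\}.$$
The series for $\gamma$ and its derivative converge uniformly, so $\gamma$ is $C^1$. The compact set $K$ is covered by $2^k$ intervals of length $\delta_k$, so it is null. Distinct sequences $(e_k)$ give distinct points. Fair coin tossing therefore defines a nonatomic probability measure $\pi$ on $K$.

*Step 2: the functions $h_a$ and $B_a$.* Let $\Lambda(t)=\operatorname{dist}(t,\mathbb Z)-\frac14$ and $\Psi(t)=\int_0^t\Lambda$. Since $\Lambda$ has mean zero, $\Psi$ is periodic. Put
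$$\psi_a(w,y)=\frac{w^2}2+\sum_k\varepsilon_k\delta_k\Psi\big(\omega_kw+\xi_k^a(y)\big).$$
The series of partial derivatives converge uniformly, so $\psi_a\in C^1(\mathbb R^2)$. Define
$$B_a(w,y):=\partial_w\psi_a(w,y)=w+\sum_k\tau_k\Lambda\big(\omega_kw+\xi_k^a(y)\big).$$
The last series is $\frac12$-Lipschitz in $w$. So the difference quotients of $B_a(\cdot,y)$ lie in $[\frac12,\frac32]$, and its inverse $W_a(z,y)$ is jointly continuous.

Let $h_a(z,y)=\max_w\{zw-\psi_a(w,y)\}$. The unique maximizer is $W_a(z,y)$. By Danskin's theorem, $h_a$ is $C^1$, with $\partial_zh_a=W_a$ and $\partial_yh_a=-\partial_y\psi_a(W_a,y)$. The difference quotients of $W_a(\cdot,y)$ are at least $\frac23$. This proves item 1.

*Step 3: the measures.* Each $t\in K-K$ can be written as $\sum_kl_k\varepsilon_k\delta_k$ with $l_k\in\{-1,0,1\}$. Fix these $l_k$, and choose all the labels $i_k^a$ independently and uniformly. The law $\mu_t$ of the resulting point $y$ is carried by $\gamma^{-1}(t)$. Each word $(i_1^a,\dots,i_k^a)$ has probability $1/P_k$.

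We claim that, for fixed $w$ and $z$, the inequality $|B_a(w,y)-z|\le\sigma_k$ is compatible with at most $10^k$ such words. Let $m\le k$, and suppose that $i_1^a,\dots,i_{m-1}^a$ are known. The terms of index greater than $m$ contribute at most $\sigma_m$ to $B_a$. So $\tau_m\Lambda(\omega_mw+2^{-m}i_m^a)$ lies within $2\sigma_m$ of a known number, which confines the value of $\Lambda$ to an interval of length $4\cdot2^{-m}$. Modulo $1$, the preimage of this interval under $\Lambda$ is covered by two arcs of that length. Each arc allows at most five values of $i_m^a$, and the claim follows.

For small $\rho$, let $k$ be the largest integer with $\delta_k>2\rho$, and $k'$ the largest integer with $\sigma_{k'}\ge\rho$. As $j\to\infty$,
$$\log_2P_j\sim j^2/2,\qquad\log_2(1/\delta_j)\sim j^2,\qquad\log_2(1/\sigma_j)\sim j^2/2 .$$
Hence $P_k^{-1}=\rho^{1/2+o(1)}$ and $10^{k'}P_{k'}^{-1}=\rho^{1+o(1)}$ as $\rho\to0$.

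The condition $|y-y_0|\le\rho$ determines the labels up to level $k$. We use this fact for $a\notin A$, and the claim at level $k'$ for $a\in A$. By independence, the left side of (7) is at most
$$\big(10^{k'}P_{k'}^{-1}\big)^{|A|}\,P_k^{-(2-|A|)}=\rho^{1+|A|/2+o(1)},$$
uniformly in $t,y_0,w_a,z_a$. This proves item 2. □
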